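# Efficient input-preserving source-channel separation is equivalent to the non-existence of one-way functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an efficient joint source-channel code always be replaced by an efficient source code followed by an efficient channel code? We take the source, channel and distortion test to be arbitrary polynomial-size circuits. The separate codes may use common randomness and variable-length packets, and must nearly preserve the channel's input distribution. We prove that polynomial-size codes losing $O(\log n)$ bits always exist *if and only if* one-way functions (non-uniform, infinitely often) do not exist. Likewise, codes of subexponential size and sublinear loss always exist if and only if exponentially hard one-way functions do not. Both converses hold for Hamming distortion and one deterministic channel. Under stronger exponential hardness assumptions, we also prove first-order losses for ordinary fixed-length codes with no input constraint.

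## I. INTRODUCTION

Agarwal, Sahai and Mitter [1], building on [2], prove source-channel separation by a reduction: any system that delivers a source within a distortion level can be made to carry as many bits as are needed to compress that source. They compare this with the reductions of theoretical computer science. Their reduction, however, searches exponentially large codebooks. It leaves open whether joint coding has an advantage once computation is limited.

The individual coding problems are known to be tied to cryptography. Pseudorandom sources cannot be compressed efficiently to their entropy [4], [5], whereas samplable sources can be if one-way functions do not exist [6]. Bostanci et al. [7, Section 9.3] sketch such equivalences for lossless compression and for decoding, and ask about the other tasks of Shannon theory. Related work treats universal channel codes with polynomial-space decoding [8] and channels that are hard for steganography [9].

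Separation is a different question, because it compares two computationally limited rates with each other. Both could miss Shannon's values and still agree. For example, an efficient channel that reproduces pseudorandom strings also reproduces random strings, so the incompressibility of that source is matched by the capacity of the channel. We know of no earlier characterization of efficient separation.

We keep one feature of the reduction in [1]: its channel inputs are distributed like the source. This preserves the interference seen by other users, and is the basis of the network theorem in [3].

After the definitions in Section II, Section III constructs input-preserving separate codes from circuits that invert functions. The packet length is chosen operationally: *a source block that the compressor cannot shorten is a good channel codeword.* Section IV proves the converse and the two equivalences. Section V removes the input constraint. There we obtain a linear loss under Hamming distortion from functions whose inversion probability is exponentially small. From injective exponentially hard functions we show that polynomial-size separate codes cannot guarantee any constant fraction of the required rate.

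## II. NOTATION AND DEFINITIONS

**Circuits:** Circuits are Boolean and may toss fair coins. Size counts gates and inputs. A sequence of circuits is indexed by an infinite set of lengths and need not be uniform. Logarithms are binary, and $U$ denotes a uniform string.

**Hashing:** A *hash* is a uniformly random affine Toeplitz map over $\mathbb F_2$. Its values are uniform and pairwise independent, and its description length is linear in its input and output lengths. We use the leftover hash lemma [11]: if every value of $Z$ has probability at most $\alpha2^{-c}$ and $g$ is an independent hash to $c$ bits, then $(g,g(Z))$ is within total variation $\sqrt\alpha$ of $(g,U)$.

**Systems:** A *system* of block length $n\ge2$ consists of:

- a circuit $S$ sampling the source block $X=S(U)$;
- a set $\mathcal A$ of $\Lambda$ randomized circuits, the channels, mapping source blocks to reconstructions;
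- a circuit deciding membership in a set $G$ of acceptable source-reconstruction pairs.

Source blocks and reconstructions have fixed lengths, at most $n$. As in [1], each channel includes the given joint encoder and decoder. The *size* $s\ge n$ bounds the total size of these circuits. The *failure probability* is
$$\epsilon=\max_{W\in\mathcal A}\Pr[(X,W(X))\notin G].$$
No independence across symbols, causality or information stability is assumed.

A *Hamming system* has one deterministic channel and $\epsilon=0$, and its $G$ consists of the pairs in $\{0,1\}^n\times\{0,1\}^n$ at Hamming distance at most $n/10$.

*Definition 2.1 (Layering):* A layering with *loss* $\Delta$ consists of:

- a source encoder mapping $X$ to an integer $B\ge0$ and a string of $B+\Delta$ bits, and a source decoder mapping these to $\hat Y$;
- for each value $b$ of $B$, a channel encoder and decoder for $b$-bit messages, the same for all channels in $\mathcal A$.

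Each encoder may share coins with its decoder. To test the channel code, draw $B$ from its distribution and send a uniform $B$-bit message using fresh coins. Let $X'$ be the resulting channel input.

The *error* is the larger of $\Pr[(X,\hat Y)\notin G]$ and the worst message-error probability over $\mathcal A$. The *deviation* is the total variation distance between $X'$ and $X$. The *size* is the total size of the encoders and decoders.

To operate the layers together, mask $B$ of the source encoder's bits with shared coins and send them through the channel code. The value of $B$ and the remaining $\Delta$ bits travel on a noiseless side link. This is the finite-length form of the slack in the usual condition $R<C$.

**One-way functions:** A circuit $A$ inverts $f$ with probability $\Pr[f(A(f(U)))=f(U)]$. A polynomial-size sequence $f_n$, with $n$ input bits, is

- *one-way* if inversion with probability $1/2$ requires size $n^{\omega(1)}$;
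- *exponentially one-way* if it requires size $2^{cn}$, for some $c>0$;
- *strongly exponentially one-way* if, for some $c>0$, every circuit of size $2^{cn}$ inverts with probability less than $2^{-cn}$.

Let $\mathrm{Inv}(n,s,\eta)$ be the least $T\ge s$ such that every deterministic circuit with at most $n$ inputs and size at most $s$ can be inverted with probability $1-\eta$ in size $T$. Yao's direct-product argument [4] gives
$$\mathrm{Inv}(n,s,\eta)\le t^{O(1)}\,\mathrm{Inv}(tn,ts,1/2),\qquad t=\lceil4/\eta\rceil. \tag{1}$$
The same argument shows that one-way sequences exist exactly when the usual non-uniform, infinitely-often one-way functions do.

## III. INVERSION CONNECTS SOURCE CODING AND CHANNEL CODING

*Theorem 3.1:* There is an absolute constant $K$ with the following property. Consider a system with $\Lambda\le2^n$, an integer $1\le w\le n$, and $2^{-n}\le\delta\le1/2$. Put $L=\Lambda n/(w\delta)$. The system has a layering with error at most $\epsilon+\delta$, deviation at most $\delta$, and
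$$\text{loss}\le K(w+\log L),\qquad \text{size}\le(2^wL)^K\,\mathrm{Inv}(Kn,s^K,L^{-K}).$$

The nonnegative multiples of $w$ will be called *grid points*. The proof uses one lemma, based on the hashing method of Impagliazzo and Luby [10].

*Lemma 3.2:* Let $f$ have $N\ge w$ inputs and size $s$. Let $0<\eta\le1/2$ and $r=\lceil N/w\rceil+3$. There is a randomized circuit that maps $f(U)$ to a list of $Q=O(2^wr/\eta^2)$ inputs, has size
$$O(Q)\cdot\mathrm{Inv}\big(O(N),s^{O(1)},\eta/(16r)\big),$$
and has the following property. Partition each fibre of $f$ into cells in any way. Let $\pi(u)$ be the fraction of its fibre occupied by the cell of $u$. Then
$$\Pr[\pi(U)\ge\eta\text{ and the list misses the cell of }U]\le\eta .$$

Proof: For each of the first $r$ grid points $j$, take an inverter, failing with probability at most $\eta/(16r)$, for
$$(u,g)\mapsto(f(u),g,g(u)),$$
where $g$ is a hash to $j$ bits. Call $u$ good if every one of these inverters fails for at most a quarter of the $g$. By Markov's inequality, $U$ is bad with probability at most $\eta/4$.

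A trial runs each inverter on the given value of $f$, a random $g$, and a random guess for $g(u)$. For a fibre of size $F$, consider the grid point with $4F\le2^j<2^{w+2}F$. Each $u$ in the fibre has a hash value shared with no other point of the fibre for at least three quarters of the $g$. So this run returns each good $u$ in the fibre with probability at least $\frac12 2^{-j}\ge2^{-w-3}/F$.

Cells in which fewer than half the points are good have total probability at most $\eta/2$. Any other cell with $\pi\ge\eta$ is hit with probability at least $\eta2^{-w-4}$ per trial. After $\lceil2^{w+5}/\eta^2\rceil$ trials it is missed with probability at most $e^{-2/\eta}\le\eta/2$. ∎

Proof of Theorem 3.1: After a preparatory step, the argument has three parts:

- The source decoder and the channel decoder come from the same calculation.
- The compressor is nearly as short as the information density of an acceptable channel output.
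- Its output length is therefore a safe packet length for the channel.

**Preparation:** Replace the coins of $S$ and of each channel by a hash of $20n$ coins. By pairwise independence, each source probability or transition probability changes by at most $2^{-10n}$ in expectation. There are at most $2^{3n+1}$ such probabilities. We can therefore fix the hashes so that the source, and every channel on every input, changes by at most $2^{-7n}\le\delta/64$ in total variation. It suffices to treat the modified system with $\delta/2$ in place of $\delta$. All functions inverted below then have $O(n)$ inputs and size $s^{O(1)}$.

Let $W$ be a mixture of the channels that gives each weight at least $1/(2\Lambda)$ and uses at most $21n$ coins. Write $W_x(y)$ for its transition probabilities and $W(x;v)$ for its output with coins $v$. Let $Y=W(X)$, let $q$ be the law of $Y$, and put
$$i(x,y)=\log\frac{W_x(y)}{q(y)}.$$
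Write $(x(u),y(u))$ for the pair generated by the combined coins $u$ of $S$ and $W$. Every possible output has $q(y)\ge2^{-41n}$, so we need only the $O(L)$ grid points up to $42n$.

Let $\eta$ be a small parameter. Call a probability *small* if it is at most $L^{O(1)}\sqrt\eta$, with an absolute exponent. All lists below have at most $Q=O(2^wL/\eta^2)$ entries.

**The two decoders:** On the source side, let $g$ hash reconstructions to $42n$ bits, and let $g_a$ denote its first $a$ bits. On the channel side, let $h$ hash $k$-bit indices to source coins, where $k\le42n$. The codewords are $X_m=S(h(m))$, and $X=X_M$ for a uniform index $M$. Apply Lemma 3.2 as follows.

| | Source decoder | Channel decoder |
|---|---|---|
| Function | $(u,g)\mapsto(g,g_a(y(u)))$ | $(m,v,h)\mapsto(h,W(X_m;v))$ |
| Cells within a fibre | same $y(u)$ | same $m$ |
| $1/\pi$ | $\sum_{y:\,g_a(y)=g_a(Y)}q(y)/q(Y)$ | $\sum_m W_{X_m}(Y)/W_X(Y)$ |
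| Conditional mean of $1/\pi$ | at most $1+2^{-a}/q(Y)$, given $Y$ | at most $1+2^{k-i(X,Y)}$, given $(M,X,Y)$ |

The last row uses only pairwise independence. When that mean is at most 2, the conditional probability of $\pi<\eta$ is at most $2\eta$.

Let $\mathcal D_a(t)$ be the list of reconstructions that the source decoder obtains from $(g,t)$. We conclude that
$$\Pr[a\ge\log(1/q(Y)),\ Y\notin\mathcal D_a(g_a(Y))]\le3\eta, \tag{2}$$
$$\Pr[i(X,Y)\ge k,\ M\text{ is not in the channel decoder's list}]\le3\eta. \tag{3}$$

**The source encoder:** We use random binning in which common randomness supplies part of the bin index, as in [12]. Let $z$ be a shared uniform string, with prefixes $z_c$. For each grid point $c$, apply Lemma 3.2 to
$$(u,g)\mapsto(g,x(u),g_c(y(u))).$$
Let $\mathcal E_c(x,t)$ be the list of reconstructions obtained from $(g,x,t)$. The list circuits use independent coins, all shared.

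Given $x$, the encoder searches for grid points $c\le a$ and an entry $y\in\mathcal E_c(x,z_c)$ such that
$$g_c(y)=z_c,\qquad (x,y)\in G,\qquad y\in\mathcal D_a(g_a(y)). \tag{4}$$
Let $\ell(x)$ be the least value of $a-c$ for which it succeeds, or $\infty$ if there is none. The encoder sends bits $c+1,\dots,a$ of $g(y)$, after a header containing $a$, $c$ and the position of $y$ in the decoder's list. The header has a fixed length $\lambda_0=O(\log(LQ))$. The decoder then recovers $y$.

Put $\lambda=2w+\lceil2\log(1/\eta)\rceil$. We claim that, with $(X,Y)$ independent of the code's coins,
$$\Pr\big[(X,Y)\in G,\ \ell(X)>\max\{i(X,Y),0\}+\lambda\big]\quad\text{is small.} \tag{5}$$

Given $(x,y)$, let $a$ be the least grid point with $a\ge\log(1/q(y))$. Let $c$ be the largest grid point $c\le a$ with $W_x(y)\le\eta^22^{-c}$, or $0$ if there is none. Then $a-c\le\max\{i(x,y),0\}+\lambda$. Call
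$$\kappa=(a,c,\mathbf 1_G(x,y))$$
the type of the pair. There are $O(L^2)$ types. It suffices to bound the probability that $(X,Y)\in G$ and the search fails at the values $(a,c)$ in its type.

Suppose first that $z_c$ is replaced by $g_c(Y)$. Fix the coins of the lists $\mathcal D_a$. For each grid point $c'$, partition the fibres of the function defining $\mathcal E_{c'}$ according to two things: the type, and whether $y\in\mathcal D_a(g_a(y))$ for the $a$ in that type. Each fibre has $O(L^2)$ cells, so $\Pr[\pi<\eta]=O(L^2\eta)$.

Lemma 3.2 and a union bound over $c'$ show that, except with small probability, $\mathcal E_c(X,g_c(Y))$ contains a reconstruction from the cell of the actual sample. By (2), summed over $a$, we also have $Y\in\mathcal D_a(g_a(Y))$ except with small probability. When both statements hold and $(X,Y)\in G$, the listed reconstruction satisfies (4).

It remains to undo the replacement. The failure event depends only on $(X,\kappa,g,z_c)$ and the list coins. Given $X=x$ and a type with $c>0$, each value of $Y$ has probability at most $\eta^22^{-c}/\Pr[\kappa\mid x]$. By the leftover hash lemma, the replacement changes the probability of failure by at most
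$$\eta\,\mathbb E_X\sum_\kappa\sqrt{\Pr[\kappa\mid X]}=O(L\eta).$$
This proves (5). Fix the source code's coins so that (5) still holds. Then $\ell$ is a deterministic function.

**The channel code:** Set $J=\lceil\eta^{-1/2}\rceil$ and $\sigma=\lceil\log(JQ/\eta)\rceil$. Define
$$B(x)=\max\{\ell(x)-\lambda-\sigma,0\},$$
with $B(x)=0$ if $\ell(x)=\infty$. After padding, the source description has $B(x)+\Delta$ bits, where $\Delta=\lambda_0+\lambda+\sigma$.

For packet length $b$, share independent hashes $h_1,\dots,h_J$ on $k=b+\sigma$ bits, and a check hash $\chi$ from $b$ bits to $\sigma$ bits. To send $m$, form the candidates
$$X^{(j)}=S\big(h_j(m,\chi(m))\big),\qquad j=1,\dots,J.$$
Transmit the first candidate with $B(X^{(j)})=b$, or $X^{(1)}$ if there is none. For $b>0$, the decoder forms the list in (3) for every $h_j$. It returns the first $m'$ for which $(m',\chi(m'))$ is listed. This use of a check hash follows [13] and [2].

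The candidates are independent copies of $X$. With $p_b=\Pr[B(X)=b]$, the probability that none is suitable is
$$\sum_b p_b(1-p_b)^J=O(L/J).$$
When a suitable candidate exists, the one sent has the law of $X$ given $B(X)=b$. Thus $(X',B)$ is within a small total variation distance of $(X,B(X))$.

Let $Y'=W(X')$. A decoding error with $(X',Y')\in G$ requires $B>0$ and one of three events.

- $i(X',Y')<k$. For the pair $(X,B(X))$ we have $k=\ell(X)-\lambda>0$. By (5) and the preceding paragraph, this case has small probability.
- $i(X',Y')\ge k$, but the list for the chosen $h_j$ misses the index. The index $(m,\chi(m))$ is uniform. Imagine passing every candidate through its own copy of $W$. Then (3) and a union bound give probability at most $3J\eta$.
- A wrong message passes the check. The lists depend on $\chi$ only through $\chi(m)$, so this has probability at most $JQ2^{-\sigma}\le\eta$.

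Under any one channel in $\mathcal A$, these probabilities are at most $2\Lambda$ times their values under $W$. The probability of $(X',Y')\notin G$ is at most $\epsilon$ plus the deviation. Finally, (5) bounds $\Pr[\ell(X)=\infty]$ by $\epsilon$ plus a small probability.

Choose $\eta=L^{-K_0}$ with $K_0$ a large absolute constant. The small probabilities then total at most $\delta/2$, and $\Delta=O(w+\log L)$. The codes make $(2^wL)^{O(1)}$ calls to the inverters and to circuits of size $s^{O(1)}$. ∎

*The information density occurs only in the analysis. Neither code computes it, and neither is claimed to attain the capacity or the rate-distortion function.*

## IV. THE EFFICIENT SEPARATION THEOREM AND ITS CONVERSE

*Theorem 4.1 (Polynomial complexity):* The following are equivalent.

1. One-way functions do not exist.
2. For every $c>0$, every polynomial-size sequence of systems has, for all large $n$, layerings of polynomial size, loss $O(\log n)$, error at most $\epsilon+n^{-c}$ and deviation at most $n^{-c}$.
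3. Statement 2 holds for Hamming systems with $c=1$.

*Theorem 4.2 (First order):* The following are equivalent.

1. Exponentially one-way functions do not exist.
2. For every $\gamma>0$, every polynomial-size sequence of systems with bounded $\Lambda$ has, for all large $n$, layerings of size at most $2^{\gamma n}$, loss at most $\gamma n$, error at most $\epsilon+\gamma$ and deviation at most $\gamma$.
3. Statement 2 holds for Hamming systems.

**The system $\mathcal H(f)$:** Let $f$ have $k$ inputs. Choose a linear map $C$ into $\{0,1\}^{19k}$ that takes distinct values of $f$ to words more than $4k$ apart. A random linear map works with positive probability: by Hoeffding's inequality, each of the fewer than $4^k$ pairs fails with probability at most $e^{-3k}$. Put $n=20k$ and define
$$X=(C(f(U)),U),\qquad W(x,u)=(C(f(u)),0^k).$$
Uncoded transmission changes at most $k$ bits, so this is a Hamming system. The allowed distance is $2k$. Hence *each reconstruction is acceptable for at most one value of $f(U)$.*

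*Lemma 4.3:* Let $f$ have size $s$. Suppose $\mathcal H(f)$ has a layering of size $T$ and loss $\Delta$, with error and deviation at most $\eta\le1/20$. Then $f$ can be inverted with probability $1/2$ in size $2^{O(\Delta+\eta k)}(sT)^{O(1)}$.

Proof: Let $Z=f(U)$ have law $q$, and put $I(z)=\log(1/q(z))\in[0,k]$. Let $\tau=3\log(k+1)$ and $\bar B=\min\{B,k\}$.

Consider the source code with its coins fixed. Packet length $b$ can serve at most $2^{b+\Delta}$ values $z$. Among them, those with $I(z)>b+\Delta+\tau$ have total probability at most $2^{-\tau}$. Only $b\le k$ can contribute. Thus $I(Z)\le\bar B+\Delta+\tau$ except with probability $\eta+(k+1)2^{-\tau}$, and
$$\mathbb E I(Z)-\mathbb E\bar B\le\Delta+\tau+\eta k+1. \tag{6}$$

Now test the channel code. Let $Z'$ be $f$ applied to the last $k$ bits of $X'$. Its law is within $\eta$ of $q$. For fixed $b$ and coins, correctly decoded messages give distinct values of $Z'$. At most $2^{b-\tau}$ values have $I(z)<b-\tau$. Hence
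$$\xi=I(Z')-\bar B+\tau$$
is nonnegative except with probability $\eta+2^{-\tau}$, and is always at least $-k$. Together with (6), this gives
$$\mathbb E\max\{\xi,0\}\le\Delta+2\tau+3\eta k+2 .$$
Let $\Gamma$ be ten times the right side. By Markov's inequality, the event
$$\mathcal F=\{\text{decoding is correct and }I(Z')\le B+\Gamma\}$$
has probability at least $0.85$.

To invert $z$, make the following trial. Draw $B$ by compressing a fresh source block, and draw the channel code's coins. Decode $(C(z),0^k)$, encode the resulting message, and return the last $k$ bits of the codeword. Let $\rho(z)$ be the probability that these bits form a preimage of $z$.

For fixed $B$ and coins, correct decoding with $Z'=z$ is possible for at most one message, and only if the trial succeeds on $z$. That message has probability $2^{-B}$, which on $\mathcal F$ is at most $2^\Gamma q(z)$. Therefore
$$\Pr[\mathcal F,\ Z'=z]\le2^\Gamma q(z)\rho(z).$$
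Values with $\rho(z)<2^{-\Gamma}/20$ contribute at most $0.05$ to $\Pr[\mathcal F]$. The other values have probability at least $0.8$ under $Z'$, and so at least $0.75$ under $Z$.

Run $\lceil40\cdot2^\Gamma\rceil$ trials and check their answers. This inverts $f$ with probability at least $0.75(1-e^{-2})>1/2$. ∎

Proof of Theorems 4.1 and 4.2: In both theorems, $2\Rightarrow3$ is immediate.

For $1\Rightarrow2$, fix $a$. If one-way functions do not exist, then $\mathrm{Inv}(n,n^a,1/2)$ is polynomially bounded. Otherwise the hardest circuits along a subsequence would be one-way. Apply (1) and Theorem 3.1 with $w=1$ and $\delta=n^{-c}$.

Similarly, if exponentially one-way functions do not exist, then $\mathrm{Inv}(n,n^a,1/2)=2^{o(n)}$. We may assume $\gamma\le1/2$. Take $\delta=\gamma$ and $w=\lceil\gamma n/(2K)\rceil$. Then $L$ is bounded, and (1) and Theorem 3.1 give statement 2.

For $3\Rightarrow1$, apply Lemma 4.3 to any polynomial-size sequence $f_k$. In Theorem 4.1, $\eta=1/n$ and $\Delta=O(\log n)$, so the inverter has polynomial size. In Theorem 4.2, it has size $2^{O(\gamma k)}$ for every small $\gamma>0$. ∎

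**Networks:** The positive results extend as in [3]. Suppose a network, given as a circuit, delivers $r$ independent sources to their respective receivers, each with failure probability at most $\epsilon$. Apply Theorem 3.1 to each pair, treating the other sources as coins of its channel. With independent coins for the pairs, the new inputs are independent and each is within $\delta$ of its source distribution. All the layerings therefore work simultaneously, each with error at most $\epsilon+r\delta$.

## V. FIXED-LENGTH CODES WITH NO INPUT CONSTRAINT

A layering with error at most $\eta\in(0,1)$ also gives ordinary fixed-length codes. Choose $b$ with
$$\Pr[B>b]<\sqrt\eta\le\Pr[B\ge b].$$
Discarding longer packets gives a source code with $b+\Delta+1$ bits and failure probability at most $\eta+\sqrt\eta$. For a single channel, some packet length at least $b$ has a channel code with error at most $\sqrt\eta$.

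Thus the positive results imply ordinary separation. The converse needs a new argument, because an unconstrained encoder can concentrate on the rare inputs where $f$ is easy to invert.

*Theorem 5.1:* Suppose strongly exponentially one-way functions exist. Then there are $\beta>0$ and a polynomial-size sequence of Hamming systems with the following property. Take any $b$-bit source code with failure probability at most $1/2$, and any $b'$-bit channel code of size at most $2^{\beta n}$ with error at most $1/2$. Then $b'\le b-\beta n$.

Proof: We make the function nearly injective using the randomized iterate [14], [15], with a domain size and number of iterations chosen by a pigeonhole argument.

Let $f$ have $m$ inputs, with $m$ large, and hardness constant $c$. Let $\Psi(j)$ be the total probability of the values of $f(U)$ that individually have probability at least $2^{-j}$. Then $\Psi(m)=1$. Also $\Psi(j)=0$ for $j\le cm$, since otherwise a constant circuit would invert too often.

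Put $d=\lfloor cm/4\rfloor$. Let $a\ge0$ be the largest integer with $\Psi(m-ad)\ge m^{-3a}$. Then $a\le5/c$. Set
$$j=m-ad,\qquad \psi=\Psi(j),\qquad t=\lceil m/\psi\rceil,\qquad k=j-2d.$$
Thus $t$ is polynomial in $m$, $cm/2\le k\le m$, and $\Psi(j-d)\le\psi/m^3$. Call a value *heavy* if its probability is at least $2^{-j}$, and *very heavy* if its probability is at least $2^{-(j-d)}$.

For independent hashes $h_i$ into $\{0,1\}^m$ and $u\in\{0,1\}^k$, define
$$z_0=u,\qquad z_i=f(h_i(z_{i-1})),\qquad F(u)=z_t.$$
For fixed $u$, the values $z_1,\dots,z_t$ are independent copies of $f(U)$. The expected number of paths containing no heavy value is at most $2^ke^{-m}=o(1)$.

A given path contains a very heavy value with probability at most $2/m^2$. The probability that some other path first merges with it at a value that is not very heavy is at most $2^kt2^{-(j-d)}=t2^{-d}$. We can therefore fix the hashes so that:

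- every path contains a heavy value;
- at least three quarters of the inputs are the only preimage of their image under $F$.

Consider $\mathcal H(F)$. After its coins are fixed, a source code with failure probability at most $1/2$ must serve at least $2^{k-2}$ distinct values of $F$. Hence $b\ge k-2$.

Fix the coins of the channel code so that at least $2^{b'-1}$ messages are decoded correctly. Their inputs $u$ have distinct images under $F$, so their paths never merge. For some $i$, at least $2^{b'-1}/t$ of these paths have a heavy $z_i$, and these values are distinct.

We can invert $f$ on all of those values. Given $z_i$, continue the path to $z_t$. Decode and re-encode to obtain $u$, then recompute $h_i(z_{i-1})$. With $\beta=c/80$ we have $\beta n\le cm/4$, so this circuit has size less than $2^{cm}$. Its success probability is at least $2^{b'-1-j}/t$. Consequently
$$b'\le j-cm+\log(2t)\le k-cm/2+O(\log m)\le b-\beta n.\qquad∎$$

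With an injective function and a general polynomial-size distortion test, the surviving fraction of the rate can be made arbitrarily small.

*Theorem 5.2:* Suppose injective exponentially one-way functions exist, and let $\rho>0$. There is a polynomial-size sequence of systems, with an i.i.d. fair-bit source, one channel and $\epsilon\to0$, and there are numbers $b_n=\Omega(n)$, such that:

- every fixed-length source code with failure probability at most $1/2$ needs at least $b_n$ bits;
- every polynomial-size sequence of channel codes with vanishing error carries at most $\rho b_n$ bits for all large $n$.

Proof: The idea is to put an almost optimal efficient code inside the channel, where it acts as interference. This is reminiscent of the exponential amplification of Paturi and Pudlák [16].

Let $F$ be the injective function, with $k$ inputs and hardness constant $c$. Composing with a linear map that is injective on its image, we may assume it has $2k$ outputs. A *shift code* with $B$ bits is a pair of deterministic circuits $(E,D)$. Its error is
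$$\Pr[D(R,F(R\oplus E(M)))\ne M],$$
for independent uniform $R\in\{0,1\}^k$ and $M\in\{0,1\}^B$.

Suppose this error is at most $1/10$. For at least four fifths of the inputs $u$, at least half the messages satisfy $D(u\oplus E(m),F(u))=m$. The corresponding shifts $u\oplus E(m)$ are distinct. For such $u$, a random $r$ therefore gives
$$r\oplus E(D(r,F(u)))=u$$
with probability at least $2^{B-k-1}$. Trying $2^{k-B+2}$ shifts inverts $F$ with probability above $1/2$. So a polynomial-size shift code has $k-B\ge ck/2+1$ for large $k$.

Let $\alpha$ be the supremum of $\liminf B/k$ over polynomial-size shift codes with vanishing error, along all infinite subsets of the lengths at which $F$ is hard. Choose such a sequence with $B\ge(\alpha-\rho c/4)k$.

Let the source be uniform on $\{0,1\}^k$. The channel draws $R$ and $M$ and outputs
$$\big(R,\ F(x\oplus R\oplus E(M))\big).$$
Declare $(r,y)$ acceptable for $x$ when
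$$F\big(x\oplus r\oplus E(D(x\oplus r,y))\big)=y.$$
The block length is $n=3k$, and $\epsilon$ is at most the error of the shift code. Since $F$ is injective, each $(r,y)$ is acceptable for at most $2^B$ source blocks. A source code therefore needs at least $k-B-1\ge ck/2$ bits. Put $b_n=ck/2$.

Now take a polynomial-size channel code with $b'$ bits and vanishing error. Fix its coins without increasing the error, and let $E'$ be its encoder. Then
$$(m',m)\mapsto E'(m')\oplus E(m)$$
defines a shift code with $B+b'$ bits. Its decoder first recovers $m'$ with the channel decoder. It then applies $D$ with the shift $R\oplus E'(m')$, which is uniform and independent of $m$. The combined error vanishes. By the definition of $\alpha$, $\limsup b'/k\le\rho c/4$, which proves the theorem. ∎

## VI. CONCLUSION

For systems described by polynomial-size circuits, the input-preserving reduction of [1] has an efficient form exactly when functions can be inverted efficiently. This holds at polynomial complexity with logarithmic loss, and at subexponential complexity with sublinear loss. Hamming distortion and one deterministic channel already capture the full difficulty.

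Three questions remain. First, for fixed-length codes with no input constraint, our conditions do not quite meet. A first-order failure of separation against subexponential-size codes implies exponentially one-way functions, while Theorem 5.1 assumes strongly exponentially one-way functions. Second, our universality is over an explicitly given set of channels, which is narrower than the class of all channels meeting a distortion guarantee in [1]. Third, our counterexamples use lossy reconstruction, and we do not know whether the converses hold for lossless transmission.
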